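# Where noisy AdamL converges on real-analytic losses: a learning-coefficient threshold at exponent two

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamL is a variant of Adam that divides the squared gradients by a power of the loss. Its original analysis assumes the Polyak–Łojasiewicz inequality, omits momentum, and stops at a noise floor. We study AdamL on real-analytic losses with minimum value zero whose zero set disconnects no ball. We use the exponent $\varphi=2$, exact loss values, and fixed hyperparameters with $\beta_1^2<\beta_2$. The mini-batch gradients are perturbed by noise with independent, identically distributed, symmetric coordinates that have a regular positive density and all moments.

The hyperparameters and the noise determine an explicit number $a$, assumed positive, which is of the order of the inverse learning rate. We prove that almost every bounded trajectory converges to a global minimizer whose local learning coefficient is at most $a+1$. Conversely, every neighborhood of a minimizer with coefficient at most $a$ contains the limit with positive probability. Both thresholds are sharp. The results hold for the discrete algorithm, with momentum and bias correction, and involve no small-step limit.

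## 1 Introduction

Adam (Kingma and Ba, 2015) and its variants EAdam (Yuan and Gao, 2020) and AdaBelief (Zhuang et al., 2020) choose their steps from gradients alone. The AdamL optimizer of Xia and Massei (2023) also uses the value of the loss. Their experiments suggest that it needs less manual decay of the learning rate, avoids spurious minima more often, and generalizes better.

Their theory addresses a different situation. It assumes the Polyak–Łojasiewicz (PL) inequality, which excludes spurious minima. It also sets the momentum to zero and proves convergence up to a term caused by the noise. It does not say whether AdamL converges on a multimodal loss, or which global minimizers it can reach.

**Prior Work.** Learning rates driven by the error go back at least to Barkai et al. (1995), who observed that they can combine escape from local minima with fast final convergence. Engquist et al. (2022) proved algebraic global convergence for gradient descent with state-dependent noise, assuming a unique minimizer with local strong convexity.

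Wojtowytsch (2021) studied a diffusion with isotropic noise whose variance is proportional to the loss. Its invariant density is a power of the loss, and for a nondegenerate manifold of minimizers he found a threshold governed by the codimension. Mori et al. (2022) used a time change to relate such dynamics to Langevin dynamics for the logarithm of the loss. The auxiliary diffusion in our proof is the one suggested by these two works.

The zero sets of neural network losses are usually singular. Singular learning theory replaces half the codimension by the *learning coefficient*, which governs Bayesian generalization (Watanabe, 2009; Lau et al., 2025). Larsson (2026) connects it with Langevin dynamics along the zero set of an analytic potential. Wang and Zhu (2026) show that a Langevin diffusion with logarithmic cooling selects the components with the smallest coefficient, with the loss tending to zero in probability.

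These last results concern reversible Gaussian diffusions. An Adam-type iteration is discrete, has memory, and has non-Gaussian increments. Its usual diffusion approximations hold on finite time intervals and for vanishing learning rates (Malladi et al., 2022), so they do not identify its limit points.

**Contribution of the paper.** We prove a global convergence and selection theorem for the AdamL iteration itself (Theorem 1). It requires $\varphi=2$, a known optimal value, and the conditions on the loss and the noise in Assumption 1. It requires no PL inequality, growth condition, or nondegeneracy.

Bounded trajectories converge to a single global minimizer and have square-summable losses. The learning rate caps the learning coefficient of the limit. Section 4 derives from this cap a generalization guarantee for analytic models trained on noiseless labels.

The proof has two main parts. First, a parity argument shows that AdamL follows a reversible diffusion with an error that is bounded per unit of diffusion time, uniformly up to the singular zero set. Second, resolution of singularities shows that each visit of the diffusion to the vicinity of that set is uniformly short. The total error is therefore small even over infinitely many iterations.

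We do not bound the time needed to find the right region, which may be very large.

**Outline.** Section 2 presents the algorithm and the main theorem, which is proved in Section 3. Section 4 treats benchmark functions and neural networks, and Section 5 concludes.

**Notation.** Superscripts $(k)$ index iterations, and $f_k=f(x^{(k)})$. Products, quotients and roots of vectors are taken componentwise. For a ball $B$, we write $sB$ for the concentric ball with $s$ times the radius.

The positive constants $c,C$ may change from line to line. They may depend on $f$, the noise, the hyperparameters and the ball $\Omega$ fixed below. They do not depend on the iteration, the state, or the small parameters $\varrho$ and $t$.

## 2 The AdamL optimizer and its limit points

We minimize a function $f:\mathbb R^n\to[0,\infty)$ whose optimal value has been normalized to zero. Let $Z=f^{-1}(0)$.

**Assumption 1.**

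1. The function $f$ is real analytic and not identically zero. The set $Z$ is nonempty, and $B\setminus Z$ is connected for every open ball $B$.
2. The stochastic gradient is $g^{(k)}=G(x^{(k)},\iota^{(k)})+\xi^{(k)}$, where $(\iota^{(k)})$ and $(\xi^{(k)})$ are independent i.i.d. sequences and $\mathrm E\,G(x,\iota)=\nabla f(x)$. On each bounded set there is a $K$ such that every $G(\cdot,\iota)$ is $K$-Lipschitz and $|G(x,\iota)|\le K\sqrt{f(x)}$.
3. The coordinates of $\xi^{(k)}$ are i.i.d. They have finite moments of all orders and an even, bounded, continuous, everywhere positive density.

The connectedness condition holds if $\dim Z\le n-2$. The conditions on $G$ hold for exact gradients, and for mini-batch gradients of a finite sum of smooth nonnegative losses. The mini-batch noise may be skewed and anisotropic. The persistent noise $\xi$ may be Gaussian or Laplace, for instance, with any positive variance.

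### 2.1 Algorithm

Fix $\eta,\gamma,\varepsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Start from $m^{(0)}=w^{(0)}=0$ and $x^{(0)}\notin Z$. With the scaling $\ell^{(k)}=f_k$ and the exponent $\varphi=2$, AdamL reads

$$
\begin{aligned}
m^{(k+1)}&=\beta_1m^{(k)}+(1-\beta_1)g^{(k)},\\
w^{(k+1)}&=\beta_2w^{(k)}+(1-\beta_2)\frac{(g^{(k)})^2}{\gamma f_k^2}+\varepsilon f_k,\\
x^{(k+1)}&=x^{(k)}-\eta\,b_k\frac{m^{(k+1)}}{\sqrt{w^{(k+1)}}},
\qquad b_k=\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_1^{k+1}} .
\end{aligned}\tag{1}
$$

Given the past, each $x_i^{(k+1)}$ is a nonconstant analytic function of $g_i^{(k)}$. Hence $x^{(k+1)}$ has a density, and almost surely $f_k>0$ for all $k$.

We put $\bar\eta=\eta\sqrt\gamma$ and $\beta=\max(\beta_1,\beta_2)$. Then $|b_k-1|\le C\beta^k$.

### 2.2 The role of the hyperparameters

Let $(\mathsf e_t)_{t\in\mathbb Z}$ be independent copies of one coordinate of $\xi$. Define the stationary averages

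$$
\mathsf m_t=(1-\beta_1)\sum_{j\ge0}\beta_1^j\mathsf e_{t-j},\qquad
\mathsf v_t=(1-\beta_2)\sum_{j\ge0}\beta_2^j\mathsf e_{t-j}^2,
$$

and the constants

$$
\begin{aligned}
\mu&=\sum_{j\ge0}\big(1-(1-\beta_1)\beta_1^j\big)(1-\beta_2)\beta_2^j\;\mathrm E\big[\mathsf e_{-j}^2\mathsf v_0^{-3/2}\big],\\
D&=\mathrm E\Big[\frac{\mathsf m_0^2}{\mathsf v_0}\Big]+2\sum_{j\ge1}\beta_1^j\,\mathrm E\Big[\frac{\mathsf m_0^2}{\sqrt{\mathsf v_0\mathsf v_j}}\Big],\\
\nu&=\sum_{j\ge1}\beta_1^j\,\mathrm E\Big[\frac{\mathsf m_0^2}{\sqrt{\mathsf v_0\mathsf v_j}}\Big(1-\frac{\beta_2^j\mathsf v_0}{\mathsf v_j}\Big)\Big].
\end{aligned}
$$

They are finite by the moment bounds of Section 3.2. Moreover $\mu>0$ and $0\le2\nu<D$. Set

$$
a=\frac{2\mu}{\bar\eta D}-\frac{2\nu}{D}.\tag{2}
$$

This number depends neither on $f$ nor on $n$, and it takes every positive value as $\eta$ varies.

### 2.3 Main result

The *local learning coefficient* of $p\in Z$ is

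$$
\lambda(p)=\sup\{s\ge0:\ f^{-s}\text{ is integrable on a neighborhood of }p\}.
$$

It is small when the sublevel sets of $f$ near $p$ have large volume. If $f$ vanishes on an affine subspace of codimension $s$ through $p$, then $f$ is locally bounded by a multiple of the squared distance to that subspace, so $\lambda(p)\le s/2$. In particular, $\lambda(p)\le n/2$ always.

**Theorem 1.** *Let Assumption 1 hold, let $a>0$, and let $\Omega$ be an open ball containing $x^{(0)}$. The iteration (1) has the following properties.*

*(i) Almost surely, either the sequence $(x^{(k)})$ is unbounded, or it converges to a point $x^\infty\in Z$ and*
$$
\lambda(x^\infty)\le a+1,\qquad \sum_k f_k^2<\infty .
$$

*(ii) Let $p\in Z\cap\Omega$ satisfy $\lambda(p)\le a$, and let $V$ be a neighborhood of $p$. With positive probability the iterates stay in $\Omega$ and converge to a point of $V$.*

*(iii) Restart (1) from its initial state whenever an iterate leaves $\Omega$. If some $p\in Z\cap\Omega$ has $\lambda(p)\le a$, then almost surely there are finitely many restarts and the last run converges as in (i). This is always the case when $Z\cap\Omega\neq\emptyset$ and $a\ge n/2$.*

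By (i), the mean loss over iterations $k,\dots,2k$ of a bounded trajectory is $o(k^{-1/2})$. The exponent depends neither on the dimension nor on the singularities of $f$. Section 4.1 shows that the gap between $a$ and $a+1$ cannot be reduced.

## 3 Convergence analysis

Throughout this section we work in the ball $4\Omega$. Since $f$ is smooth and nonnegative, $|\nabla f|\le C\sqrt f$ there. Thus $\sqrt f$ is Lipschitz, and there is $c_0\le\frac12$ such that

$$
\tfrac12f(x)\le f\le2f(x)\quad\text{on }B_x:=B\big(x,c_0\sqrt{f(x)}\big).
$$

We compare AdamL with the diffusion $X$ on $\mathbb R^n\setminus Z$, run up to its lifetime, whose generator is

$$
\mathcal Au=\frac12\Big(\Delta u-a\,\frac{\nabla f\cdot\nabla u}{f}\Big).
$$

This operator is symmetric with respect to $d\mathcal M=f^{-a}dx$. We call $u$ *harmonic* if $\mathcal Au=0$. The exit time from an open set is the limit of the exit times from a compact exhaustion.

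After rescaling $B_x$ to the unit ball, the drift of $\mathcal A$ has uniformly bounded derivatives of every order. Standard elliptic theory (Gilbarg and Trudinger, 2001) then gives three facts, with constants independent of $x$.

- Nonnegative harmonic functions on $B_x$ satisfy Harnack's inequality on $\frac12B_x$.
- The interior Schauder estimates hold at the scale $\sqrt{f(x)}$.
- The mean exit time from $B_x$ is at most $Cf(x)$. Starting from $x$, the exit time exceeds $cf(x)$ with probability at least $\frac12$.

### 3.1 Results for the auxiliary diffusion

We use resolution of singularities in the following form (Hironaka, 1964; Watanabe, 2009, Theorem 2.3). Every point has a neighborhood $V$ and a proper analytic map $\varpi$ from an $n$-dimensional analytic manifold onto $V$ that is a diffeomorphism over $V\setminus Z$. Around each point of the manifold there are coordinates in which

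$$
f\circ\varpi\asymp\prod_i|y_i|^{k_i},\qquad |\det D\varpi|\asymp\prod_i|y_i|^{h_i},
$$

with integers $k_i,h_i\ge0$.

**Lemma 2.** *There is $\delta\in(0,1]$ such that every Lipschitz function $u$ with compact support in $3\Omega\setminus Z$ satisfies*

$$
\int u^2f^{-\delta}\,d\mathcal M\le C\int|\nabla u|^2\,d\mathcal M.\tag{3}
$$

*Proof.* Let $\alpha\in\mathbb R$, and let $\phi$ be Lipschitz on $[0,1]$. If $\alpha<0$, suppose that $\phi$ vanishes near $0$. With $J=\int_0^1\phi'^2s^\alpha ds$, we claim that

$$
\int_0^1\phi^2s^{\alpha-1/2}ds\le CJ+C\int_{1/2}^1\phi^2ds.\tag{4}
$$

For $\alpha<0$, the Cauchy–Schwarz inequality gives $\phi(s)^2\le Js^{1-\alpha}$. For $\alpha\ge0$, it gives $\phi(s)^2\le2\phi(s')^2+CJs^{-\alpha}$ for every $s'\in[\frac12,1]$. Integration yields (4) in both cases.

By properness, finitely many images of coordinate orthants $(0,1)^n$ cover $3\Omega$ up to a null set. On each orthant $\varpi$ is injective, and $\mathcal M$ pulls back to a measure comparable with $y^\alpha dy$, where $\alpha_i=h_i-ak_i$. If $\alpha_i<0$ then $k_i>0$, so $\hat u=u\circ\varpi$ vanishes near $y_i=0$.

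Apply (4) in the variable $y_i$. Then apply it to the last term in each remaining variable, discarding the factor $s^{-1/2}$. This gives

$$
\int\hat u^2y_i^{-1/2}y^\alpha dy\le C\int|\nabla\hat u|^2y^\alpha dy+C\int_{[1/2,1]^n}\hat u^2dy .
$$

The first term on the right is at most $C\int|\nabla u|^2d\mathcal M$, because $D\varpi$ is bounded. The second is at most $C\int u^2dx$. By Poincaré's inequality and $f^{-a}\ge c$, it obeys the same bound.

Finally, $(f\circ\varpi)^{-\delta}\le C\sum_iy_i^{-1/2}$ whenever $\delta\sum_ik_i\le\frac12$. Summing over $i$ and over the orthants proves (3). ∎

The gain $f^{-\delta}$ controls Green potentials even when $\mathcal M$ has infinite mass. To exploit it we test with small powers of the solution, a device from the theory of elliptic equations with measure data (Boccardo and Gallouët, 1989).

**Lemma 3.** *Let $\varrho\le1$, and let $O$ be a smooth open set with compact closure in $3\Omega\cap\{0<f<\varrho\}$. Let $\omega\in C_c^\infty(O)$ satisfy $0\le\omega\le\varrho^{-3n}$ and $\int\omega\,d\mathcal M=1$. Then the solution of $\mathcal A\psi=-\omega$ in $O$, with $\psi=0$ on $\partial O$, satisfies*
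$$
\int_O(\psi+|\nabla\psi|)\,d\mathcal M\le C\varrho^{\delta/8}.
$$

*Proof.* Put $L=2(a+1)$, and choose $\theta\in(0,\frac12]$ with $2\theta L\le\delta/2$ and $3n\theta\le\delta/8$. Define

$$
I=\int\psi^{1+\theta}f^{-\delta}d\mathcal M,\qquad J=\int_{\{\psi>0\}}\psi^{\theta-1}|\nabla\psi|^2d\mathcal M .
$$

Test the equation with $(\psi+s)^\theta-s^\theta$, and apply (3) to $(\psi+s)^{(1+\theta)/2}-s^{(1+\theta)/2}$. Letting $s\downarrow0$ and using Hölder's inequality, we obtain

$$
I\le CJ\le C\int\omega\psi^\theta d\mathcal M\le C(\varrho^{-3n}I)^{\theta/(1+\theta)} .
$$

Since $I<\infty$, it follows that $I+J\le C\varrho^{-3n\theta}$.

For $s\in\{1-\theta,1\}$, distinguishing whether $\psi\le f^L$ gives $\psi^s\le f^{Ls}+\psi^{1+\theta}f^{-2\theta L}$. Since $Ls\ge a+1$,

$$
\int\psi^sd\mathcal M\le C\varrho+\varrho^{\delta/2}I\le C\varrho^{\delta/2-3n\theta}.
$$

The case $s=1$ bounds the integral of $\psi$. The case $s=1-\theta$ bounds that of $|\nabla\psi|$, because $\int|\nabla\psi|\,d\mathcal M\le(J\int\psi^{1-\theta}d\mathcal M)^{1/2}$. ∎

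**Proposition 4.** *Let $\varrho$ be small, let $x\in\mathcal D_\varrho:=2\Omega\cap\{0<f<\varrho\}$, and let $\zeta$ be the exit time of $X$ from $\mathcal D_\varrho$.*

*(i) We have $\mathrm E_x\zeta\le C\varrho^c$ and $\mathrm P_x(\sup_{s<\zeta}|X_s-x|>C\varrho^c)\le C\varrho^c$.*

*(ii) If $f^{-a-1}$ is integrable on a ball $B$, then*
$$
\lim_{t\downarrow0}\frac1t\,\mathrm E_x\int_0^\zeta\mathbf 1\{X_s\in B,\ f(X_s)\le8t\}\,ds=0 .
$$

*(iii) Let $B\subset\Omega$ be a ball centered at $p\in Z$, where $\lambda(p)\le a$. Let $h(y)$ be the probability that $X$, started at $y$, reaches $\partial B$ during its lifetime. Then $\inf_{\frac12B\setminus Z}h=0$.*

*Proof.* (i) Suppose first that $\varrho^4\le f(x)\le\varrho/4$. We can then choose $\omega$ as in Lemma 3 with support in $\frac12B_x$. Start $X$ from the law $\omega\,d\mathcal M$, and let $\zeta_O$ be its exit time from $O$. For every smooth $\phi$, symmetry gives

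$$
\mathrm E\zeta_O=\int\psi\,d\mathcal M,\qquad
\mathrm E\phi(X_{\zeta_O})-\mathrm E\phi(X_0)=-\frac12\int\nabla\psi\cdot\nabla\phi\,d\mathcal M .
$$

Let $O$ exhaust $3\Omega\cap\{0<f<\varrho\}$. The mean exit time from this set, averaged over the starting point, is at most $C\varrho^{\delta/8}$. On $B_x$ the mean exit time is the sum of a function bounded by $C\varrho$ and a nonnegative harmonic function. Harnack's inequality therefore gives the same bound at $x$.

Next put $R=\varrho^{\delta/32}$ and $\phi(y)=|y-x|^2$, and let $O$ exhaust $B(x,R)\cap\{0<f<\varrho\}$. Consider the probability of reaching $\partial B(x,R)$ before leaving $\{0<f<\varrho\}$. By Fatou's lemma, its average is at most $C\varrho^{\delta/8}/R^2=C\varrho^{\delta/16}$. It is harmonic in the starting point, so this bound also holds at $x$.

Now let $0<f(x)\le\varrho/4$, and put $\varrho_i=\varrho^{2^i}$. Choose $i\ge0$ with $\varrho_i^4\le f(x)\le\varrho_i/4$, and apply the two estimates at level $\varrho_i$. If $i\ge1$ and $X$ reaches $\{f=\varrho_i\}$ inside $2\Omega$, apply them again from that point at level $\varrho_{i-1}$, and continue up to level $\varrho_0$. The strong Markov property and $\sum_i\varrho_i^c\le C\varrho^c$ give the claim. Replacing $\varrho$ by $4\varrho$ covers all $x\in\mathcal D_\varrho$.

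(ii) Take a smooth probability density $\omega$, with respect to $\mathcal M$, supported in a small ball around $x$ inside $\mathcal D_\varrho$. By (i), the function $\psi(y)=\mathrm E_y\int_0^\zeta\omega(X_s)ds$ is bounded. By symmetry, the $\omega\,d\mathcal M$-average of the quantity in (ii) is at most

$$
\frac{\sup\psi}{t}\,\mathcal M\big(B\cap\{0<f\le8t\}\big)\le8\sup\psi\int_{B\cap\{0<f\le8t\}}f^{-a-1}dx .
$$

This tends to zero. For small $t$ the quantity is harmonic near $x$, and Harnack's inequality completes the argument.

(iii) For a regular value $t>0$ of $f$, let $h_t$ be the probability of reaching $\partial B$ before $\{f\le t\}$. It is harmonic in $B\cap\{f>t\}$, smooth up to $B\cap\{f=t\}$, and zero on $\{f\le t\}$.

Take $\phi_0\in C_c^\infty(B)$ with $0\le\phi_0\le1$ and $\phi_0=1$ on $\frac12B$. Put $\phi=\phi_0^j$, where $\delta(j-1)\ge a$. Using (3), and then testing the equation with $\phi^2h_t$, we get

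$$
\int\phi^2h_t^2f^{-\delta}d\mathcal M\le C\int|\nabla(\phi h_t)|^2d\mathcal M=C\int h_t^2|\nabla\phi|^2d\mathcal M .
$$

For every $s>0$, Young's inequality gives
$$
|\nabla\phi|^2\le C\phi^{2-2/j}\le s\phi^2f^{-\delta}+C_sf^{\delta(j-1)}.
$$
For small $s$ the first term is absorbed on the left, and the second has finite $\mathcal M$-integral. Letting $t\downarrow0$ yields $\int_{\frac12B}h^2f^{-a-\delta}dx<\infty$. A positive lower bound on $h$ would imply $\lambda(p)\ge a+\delta$, contrary to the hypothesis. ∎

### 3.2 Results for the moment estimates

Put $v=\gamma f(x)^2w$ and $z=(m,v)$. One step of (1) becomes

$$
\begin{gathered}
m'=\beta_1m+(1-\beta_1)g,\qquad \tilde v=\beta_2v+(1-\beta_2)g^2+\gamma\varepsilon f(x)^3,\\
x'=x-\bar\eta\,b_kf(x)\,U(m',\tilde v),\qquad v'=\Big(\frac{f(x')}{f(x)}\Big)^2\tilde v,
\end{gathered}\tag{5}
$$

where $U(m,v)=m/\sqrt v$.

Near $Z$, the variable $z$ approximately follows the *frozen chain* $z\mapsto\Phi(z,\xi)$, where

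$$
\Phi(z,g)=\big(\beta_1m+(1-\beta_1)g,\ \beta_2v+(1-\beta_2)g^2\big).
$$

Let $\Pi$ be the transition operator of this chain. Under its stationary law $\pi$, the pairs $(m_i,v_i)$ are independent copies of $(\mathsf m_0,\mathsf v_0)$.

For $Q\ge1$ define

$$
\langle z\rangle=1+\sum_i\big(|m_i|+v_i+v_i^{-1}\big),\qquad W(z)=1+\sum_i\big(v_i^Q+v_i^{-Q}\big).
$$

Convexity gives $\mathrm E\tilde v_i^Q\le\beta_2v_i^Q+C$. Since $g_i$ has a bounded density, we also have $\mathrm E\tilde v_i^{-Q}\le Cv_i^{-Q+1/2}\le\beta_2v_i^{-Q}+C$. Hence

$$
\mathrm EW(m',\tilde v)\le\beta_2W(z)+C.\tag{6}
$$

The same estimates hold for the frozen chain, and convexity handles $|m_i|^Q$ as well. Thus $\sup_j\Pi^j\langle\cdot\rangle^Q\le C\langle\cdot\rangle^Q$, and $\langle z\rangle$ has all moments under $\pi$.

Let $\mathcal F$ be the class of smooth functions on $\mathbb R^n\times(0,\infty)^n$ whose derivatives of every order, including order zero, are bounded by powers of $\langle z\rangle$. We call $F\in\mathcal F$ *even* or *odd* according to its parity under $m\mapsto-m$. Since the noise is symmetric, $\Pi$ preserves parity and odd functions have $\pi$-mean zero.

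Finally, let $q_0=\beta_1/\sqrt{\beta_2}<1$ and

$$
\mathcal C=\{z:\ v_i>0,\ |m_i|\le C_0\sqrt{v_i}\ \text{ for all }i\},\qquad C_0=\frac{2}{(1-q_0)\sqrt{1-\beta_2}} .
$$

**Lemma 5.**

*(i) If $F\in\mathcal F$ and $\pi(F)=0$, then $\mathcal RF=\sum_{j\ge0}\Pi^jF$ belongs to $\mathcal F$ and satisfies $(I-\Pi)\mathcal RF=F$. The map $\mathcal R$ preserves parity.*

*(ii) If $f(x)$ is small and $z\in\mathcal C$, then $|x'-x|\le Cf(x)$ and $z'\in\mathcal C$. Moreover,*
$$
\mathrm E\big[f(x')^2W(z')\big]\le(1-c)f(x)^2W(z)+Cf(x)^2.\tag{7}
$$

*(iii) Let $M\ge1$. If $f(x)$ is small and $\|z\|_\infty\le M$, then with probability at least $c_M>0$ we have $|x'-x|\le Cf(x)$, $z'\in\mathcal C$ and $W(z')\le C_M$.*

*Proof.* (i) After $j$ steps, the frozen state is an affine function of the initial state whose linear part has norm at most $\beta^j$. By the moment bounds, each derivative of $\Pi^jF$ of positive order is at most $C\beta^j$ times a power of $\langle z\rangle$.

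Integrate the gradient bound along the segment from $z$ to a point with law $\pi$, and use the convexity of $\langle\cdot\rangle$. This gives a bound of the same form for $\Pi^jF-\pi(F)=\Pi^jF$. So the series converges together with all its derivatives.

(ii) For every value of $g$,
$$
|U_i(m',\tilde v)|\le q_0C_0+(1-\beta_2)^{-1/2}=\tfrac12(1+q_0)C_0<C_0 .
$$
Hence $|x'-x|\le Cf(x)$ and $f(x')/f(x)=1+O(\sqrt{f(x)})$. This gives $z'\in\mathcal C$, and (7) follows from (6).

(iii) With probability at least $c_M$, we have $M\le|g_i|\le2M$ for all $i$. Then $|m_i'|\le|g_i|$, so $|U_i(m',\tilde v)|\le C_0/2$. In addition, $\tilde v_i$ lies between two positive constants depending on $M$. We conclude as in (ii). ∎

The next result uses the perturbed test function method (Papanicolaou et al., 1977). One iteration corresponds to the diffusion time $\bar\eta^2Df^2$. The usual second-order expansion leaves an error $O(f^{3/2})$, which Proposition 4 does not control. Parity improves this error to $O(f^2)$.

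**Proposition 6.** *There is $q\ge1$ with the following property. To each smooth function $u$ one can associate a function $\tilde u(x,z)$, given by a linear differential expression in $u$. Suppose that $f=f(x)$ is small, that $z\in\mathcal C$, and that*
$$
|\nabla^ju|\le Af^{-j/2}\quad\text{on }\tfrac12B_x,\qquad j=1,\dots,4.\tag{8}
$$
*Then $|\tilde u(x,z)-u(x)|\le CA\sqrt f\,\langle z\rangle^q$, and at iteration $k$,*
$$
\big|\mathrm E\tilde u(x',z')-\tilde u(x,z)-\bar\eta^2Df^2\mathcal Au(x)\big|\le CA\big(f^2+\beta^k\sqrt f\big)\langle z\rangle^q.\tag{9}
$$

*Proof.* Write $\kappa=\sqrt f$, and suppose first that $b_k=1$. The exponent $q$ may increase finitely many times during the proof.

A *monomial of weight $j$* is a product of one factor $f^{|\alpha|}\partial^\alpha u$ and any number of factors $f^{|\alpha|-1}\partial^\alpha f$, where the orders $|\alpha|$ are positive and add up to $j$. For $j\le4$, such a monomial $P$ is $O(A\kappa^j)$ on $\frac12B_x$. By the Leibniz rule, $f^{|\alpha|}\partial^\alpha P$ is a linear combination of monomials of weight $j+|\alpha|$.

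A *term of weight $j$* is a finite sum of products $P(x)F(z)$, where $P$ has weight $j$ and $F\in\mathcal F$ has the parity of $j$. We regard $u$ as the only term of weight $0$. In weight $3$ we also allow the coefficients $P=f\,\partial_iu\,\mathrm E[G_lG_r]$.

We claim that every term $S$ of weight $j\le3$ satisfies

$$
\mathrm ES(x',z')=\Pi S(x,z)+(\text{terms of weights }j+1,\dots,3)+O(A\kappa^4\langle z\rangle^q).\tag{10}
$$

For $j=3$, each coefficient is $O(A\kappa^3)$ and changes by $O(A\kappa^4)$ between $x$ and $x'$. For the additional coefficients this uses both conditions on $G$. Moreover, $z'-\Phi(z,\xi)$ is $O(\kappa)$ times a polynomial in $\langle z\rangle$ and $|\xi|$. This proves (10) for $j=3$.

For $j\le2$ and $S=PF$, we expand in two stages. First apply Taylor's formula on $[0,1]$, to order $3-j$, to

$$
s\mapsto P(x_s)\,F\big(m',\,r(s)^2\tilde v\big),\qquad x_s=x-s\bar\eta fU,\qquad r(s)=\frac{f(x_s)}{f(x)} .
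$$

Here $U=U(m',\tilde v)$ is bounded by Lemma 5, and
$$
r^{(l)}(s)=(-\bar\eta)^lf^{l-1}\nabla^lf(x_s)[U,\dots,U].
$$
Each differentiation raises the weight by one and contributes one odd factor $U_i$. The operators $v_i\partial_{v_i}$ preserve parity. We thus obtain $S$ and terms of weights $j+1,\dots,3$, all evaluated at $(x,m',\tilde v)$, with an expected remainder as in (10).

Second, for $F\in\mathcal F$, expand $g\mapsto F(\Phi(z,g))$ around $g=\xi$. Since $G=O(\kappa)$ is independent of $\xi$,

$$
\mathrm EF(m',\tilde v)=\Pi F(z)+\sum_i\partial_if\,F_i(z)+\sum_{l,r}\mathrm E[G_lG_r]F_{lr}(z)+O(\kappa^3\langle z\rangle^q).
$$

The functions $F_i$ and $F_{lr}$ belong to $\mathcal F$, because $\langle\Phi(z,g)\rangle\le C\langle z\rangle(1+|g|^2)$. By the symmetry of $\xi$, the parity of $F_i$ is opposite to that of $F$, while $F_{lr}$ has the parity of $F$. Every term that depends on $z$ has weight at least one, so (10) follows.

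We now remove the terms successively, letting $\mathcal R$ act on the variable $z$.

1. Let $S_1$ be the weight-one term in the expected increment of $u$. It is odd, so we can define $u_1=\mathcal RS_1$.
2. Let $S_2$ be the weight-two term in the expected increment of $u+u_1$, and define $u_2=\mathcal R(S_2-\pi(S_2))$.
3. Let $S_3$ be the weight-three term in the expected increment of $u+u_1+u_2$. It is odd, so we can define $u_3=\mathcal RS_3$.

By (10), the expected increment of $\tilde u=u+u_1+u_2+u_3$ is $\pi(S_2)+O(A\kappa^4\langle z\rangle^q)$. The bound on $\tilde u-u$ is immediate.

It remains to compute $\pi(S_2)$. We have $u_1=-\bar\eta f\,\nabla u\cdot\chi$ with $\chi=\sum_{j\ge1}\Pi^jU$. Averaging over the signs of the future noise gives

$$
\chi_i(z)=m_i\sum_{j\ge1}\beta_1^j\,\mathrm E\big[\mathsf v_j^{-1/2}\mid\mathsf v_0=v_i\big].
$$

To second order, the first-stage expansion of $(u+u_1)(x',z')$ is

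$$
\begin{aligned}
u-\bar\eta f\,\nabla u\cdot(U+\chi)&+\bar\eta^2f^2\,\nabla^2u\big[U,\tfrac12U+\chi\big]\\
&+\bar\eta^2f\,(\nabla f\cdot U)\,\nabla u\cdot(\chi+2v\,\partial_v\chi).
\end{aligned}
$$

Under $\pi$, the products involving two different coordinates have mean zero. The diagonal products give
$$
\pi(U_i^2+2U_i\chi_i)=D,\qquad \pi\big(U_i(\chi_i+2v_i\partial_{v_i}\chi_i)\big)=\nu .
$$

The second stage, applied to $U+\chi=\sum_{j\ge0}\Pi^jU$, contributes $-\bar\eta f\,\nabla f\cdot\nabla u$ times

$$
\sum_{j\ge0}\mathrm E\,\frac{\partial}{\partial\mathsf e_{-j}}\frac{\mathsf m_0}{\sqrt{\mathsf v_0}}
=\mathrm E\,\mathsf v_0^{-1/2}-(1-\beta_2)\sum_{j\ge0}\beta_2^j\,\mathrm E\big[\mathsf m_0\mathsf e_{-j}\mathsf v_0^{-3/2}\big]=\mu .
$$

The last equality again follows by averaging over signs. By (2),

$$
\pi(S_2)=\tfrac12\bar\eta^2Df^2\Delta u-(\bar\eta\mu-\bar\eta^2\nu)f\,\nabla f\cdot\nabla u=\bar\eta^2Df^2\mathcal Au .
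$$

Finally, restoring $b_k$ amounts to evaluating the first stage at $s=b_k$ instead of $s=1$. This changes $\mathrm E\tilde u(x',z')$ by $O(A|b_k-1|\kappa\langle z\rangle^q)$. ∎

### 3.3 Results for AdamL near the zero set

Fix $Q=4q$, so that $\langle z\rangle^{4q}\le CW(z)$ on $\mathcal C$. Put $E_k=f_k^2W(z^{(k)})$.

We call the state at time $k_0$ *$\varrho$-regular* if $x^{(k_0)}\in\Omega$, $f_{k_0}<\varrho$, $z^{(k_0)}\in\mathcal C$ and $E_{k_0}\le\varrho$. For such a state let

$$
T=\inf\{k\ge k_0:\ f_k\ge\varrho\ \text{ or }\ x^{(k)}\notin\Omega\}\in\mathbb N\cup\{\infty\}.
$$

For small $\varrho$, Lemma 5 shows that $z^{(k)}\in\mathcal C$ up to time $T$. Up to that time, consecutive losses differ by a factor of at most two.

**Proposition 7.** *Let $\varrho$ be small, and condition on a $\varrho$-regular state at time $k_0$, with $x^{(k_0)}=x$. With $k$ ranging over $k_0\le k\le T$, the following hold.*

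*(i) $\mathrm E\sum_kE_k\le C\varrho^c$.*

*(ii) $\mathrm P(\sup_k|x^{(k)}-x|>R)\le C\varrho^c/R^2$ for every $R>0$.*

*(iii) Let $B$ be a ball and $0<t\le\varrho$. Let $\Theta$ be the time that $X$ spends, before leaving $\mathcal D_{16\varrho}$, in the set $\{\operatorname{dist}(\cdot,B)\le2\sqrt t,\ t/4\le f\le8t\}$. Then*
$$
\mathrm P\big(\exists k:\ x^{(k)}\in B,\ t\le f_k\le2t\big)\le C\,\mathrm E_x\min(1,\Theta/t)+C\varrho^c .
$$
*The constants do not depend on $B$.*

*Proof.* Let $\tau$ be a bounded stopping time with $k_0\le\tau\le T$. Put $N_\tau=\mathrm E\sum_{k<\tau}f_k^2$ and $\Lambda=\varrho+N_\tau$. Summing (7) gives

$$
\mathrm E\sum_{k\le\tau}E_k\le C\Lambda.\tag{11}
$$

Suppose that $u$ satisfies (8) at all possible positions up to time $T$. We have $f_k^2\langle z^{(k)}\rangle^q\le CE_k$ and $\sqrt{f_k}\,\langle z^{(k)}\rangle^q\le CE_k^{1/4}$. Proposition 6, estimate (11) and Jensen's inequality therefore yield

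$$
\Big|\mathrm Eu(x^{(\tau)})-u(x)-\bar\eta^2D\,\mathrm E\sum_{k<\tau}f_k^2\,\mathcal Au(x^{(k)})\Big|\le CA(\Lambda+\Lambda^{1/4}).\tag{12}
$$

Let $\zeta$ be the exit time of $X$ from $\mathcal D_{16\varrho}$. This set contains all the balls $B_{x^{(k)}}$ with $k\le T$. For each of the three functions below, the Schauder estimates then give (8).

(i) Take $u(y)=\mathrm E_y\zeta$. Then $\mathcal Au=-1$, and $0\le u\le C\varrho^c$ by Proposition 4. We may take $A=C\varrho^c$, so (12) gives $N_\tau\le C\varrho^c(1+N_\tau)$. For small $\varrho$ this implies $N_\tau\le C\varrho^c$. Now use (11) and let $\tau\uparrow T$.

It also follows that the right-hand side of (12) is at most $CA\varrho^c$.

(ii) Let $\zeta_j$ be the exit times from an exhaustion of $\mathcal D_{16\varrho}$. A subsequence of the bounded harmonic functions $y\mapsto\mathrm E_y|X_{\zeta_j}-x|^2$ converges to a harmonic function $u$. By Proposition 4(i),
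$$
\big|u(y)-|y-x|^2\big|\le C\varrho^c .
$$
With $A=C$, estimate (12) gives $\mathrm E|x^{(\tau)}-x|^2\le C\varrho^c$. Stopping when the displacement first exceeds $R$ proves (ii).

(iii) Choose a smooth function $0\le\sigma\le1/t$ supported in the set defining $\Theta$, with
$$
\sigma=1/t\quad\text{on }\{\operatorname{dist}(\cdot,B)\le\sqrt t,\ t/2\le f\le4t\}.
$$
Using a spatial cutoff times a cutoff of $f/t$, we can ensure that $|\nabla^j\sigma|\le C_jt^{-1-j/2}$. Put
$$
u(y)=\mathrm E_y\Big[1-\exp\Big(-\int_0^\zeta\sigma(X_s)\,ds\Big)\Big].
$$

By the Feynman–Kac formula, $\mathcal Au=-\sigma(1-u)\le0$, and (8) holds with $A=C$. Hence
$$
\mathrm Eu(x^{(\tau)})\le\mathrm E_x\min(1,\Theta/t)+C\varrho^c .
$$
If an iterate $y\in B$ satisfies $t\le f(y)\le2t$, then $\sigma=1/t$ on $B_y$, and so $u(y)\ge c$. Stopping at the first such iterate proves (iii). ∎

### 3.4 Global convergence results for AdamL

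Away from $Z$, the second moment may remember a very small loss and freeze the iteration. We first show that this cannot persist.

**Lemma 8.** *Almost surely on the event that all iterates lie in $\Omega$, we have $\liminf_k\|z^{(k)}\|_\infty<\infty$.*

*Proof.* Fix $k$ and $M\ge1$. By Chebyshev's inequality and the bound on the noise density, the following holds outside an event of probability $C/M$. For every $j<k$ with $x^{(j)}\in\Omega$, and every $i$,
$$
M^{-1}(k-j)^{-2}\le|g_i^{(j)}|\le M(k-j).
$$

Suppose that these bounds hold and that the iterates stay in $\Omega$. Then $|m^{(j+1)}|\le CM(k-j)$, so (5) gives
$$
\sqrt{f_{j+1}}\le\sqrt{f_j}+CM^2(k-j)^3f_j .
$$

Let $r=\beta_2^{-1/4}>1$. For each $j<k$, either $f_{j+1}\le rf_j$ or $f_j\ge cM^{-4}(k-j)^{-6}$. In the second case $f_k\le\sup_\Omega f\le C_Mr^{k-j}f_j$.

Starting from any $j$, follow the first alternative until the second one occurs or time $k$ is reached. This gives $f_k\le C_Mr^{k-j}f_j$ for all $j<k$. Consequently,
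$$
v_i^{(k)}=\sum_{j<k}\beta_2^{k-1-j}\Big((1-\beta_2)(g_i^{(j)})^2\frac{f_k^2}{f_j^2}+\gamma\varepsilon f_jf_k^2\Big)\le C_M .
$$

Thus, for each $k$, the probability that the iterates stay in $\Omega$ and $\|z^{(k)}\|_\infty>C_M$ is at most $C/M$. Apply Fatou's lemma and let $M\to\infty$. ∎

**Lemma 9.** *Let $\mathcal K\subset\Omega\setminus Z$ be compact, let $M\ge1$, and let $V$ be a neighborhood of a point $y\in\Omega\setminus Z$. From every state with $x\in\mathcal K$ and $\|z\|_\infty\le M$, at any time, the following event has probability bounded below by a positive constant: the iterates stay in $\Omega$ until they reach a state with $x\in V$ and $\|z\|_\infty\le M'$. The bound $M'$ does not depend on $\mathcal K$, $y$ or $V$.*

*Proof.* By connectedness, the points of $\mathcal K$ can be joined to $y$ by paths of bounded length, with a fixed neighborhood of these paths contained in a compact set $\mathcal K'\subset\Omega\setminus Z$.

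Regard $m'\in[-M,M]^n$ as a control. It corresponds to a gradient with $\|g\|_\infty\le M_1:=2M/(1-\beta_1)$, and the density of $g$ is bounded below on this cube.

Under such controls, and as long as $x\in\mathcal K'$, the entries of $w'$ stay between two positive constants. The lower bound comes from the term $\varepsilon f$. Hence the map $m_i'\mapsto x_i'-x_i$ is uniformly Lipschitz, and its range contains a fixed interval $[-d_0,d_0]$. Every displacement of size at most $d_0$ can therefore be realized within any fixed tolerance, with probability bounded below.

Use boundedly many such steps to follow the path to $y$. Then keep the iterates in $V\cap B_y$ for a further bounded number of steps, until the earlier contributions to $v$ have decayed below one. At that point
$$
\|v\|_\infty\le1+16M_1^2+\gamma\varepsilon\sup_\Omega f^3/(1-\beta_2),
$$
which does not depend on $\mathcal K$, $y$ or $V$. ∎

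*Proof of Theorem 1.* (i) Let $\mathcal S$ be the event that all iterates lie in $\Omega$. It suffices to prove the conclusion on $\mathcal S$, and then to exhaust $\mathbb R^n$ by balls.

*Summability.* Let $\mathcal T$ be the event that, from some time on, $z^{(k)}\in\mathcal C$ and the numbers $E_k$ are summable. Fix $M\ge1$, and take $\varrho$ small depending on $M$. We claim that $\mathcal S^c\cup\mathcal T$ has conditional probability bounded below from every state with $x\in\Omega$ and $\|z\|_\infty\le M$.

If $f(x)\ge\varrho/2$, apply Lemma 9 in a larger ball, with a target outside $\overline\Omega$.

If $f(x)<\varrho/2$, Lemma 5(iii) shows that, with probability at least $c_M$, the next state is outside $\Omega$ or is $\varrho$-regular. From a $\varrho$-regular state, Proposition 7(i) gives $\sum_{k\le T}E_k\le1$ with probability at least $\frac12$. There are then three possibilities.

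- If $T=\infty$, then $\mathcal T$ occurs.
- If $x^{(T)}\notin\Omega$, then $\mathcal S^c$ occurs.
- Otherwise $f_T\ge\varrho$, $z^{(T)}\in\mathcal C$ and $W(z^{(T)})\le\varrho^{-2}$, so Lemma 9 applies as before.

This proves the claim. By Lemma 8, almost every trajectory in $\mathcal S$ visits such states infinitely often for some integer $M$. Lévy's zero–one law now gives $\mathcal S\subset\mathcal T$ up to a null set.

In particular, $\sum_kf_k^2<\infty$ on $\mathcal S$. Moreover, on $\mathcal S$ and for every $\varrho>0$, the state at each sufficiently late time is $\varrho$-regular and has $T=\infty$.

*Convergence.* Apply Proposition 7(ii), and use Fatou's lemma as $k_0\to\infty$. This gives
$$
\mathrm P\Big(\mathcal S,\ \limsup_{j,k\to\infty}|x^{(j)}-x^{(k)}|>2R\Big)\le C\varrho^c/R^2 .
$$
Let $\varrho\downarrow0$, and then $R\downarrow0$. On $\mathcal S$, the iterates converge almost surely to some $x^\infty\in Z$.

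*Selection.* Let $B$ be an open ball such that $f^{-a-1}$ is integrable on $2B$. Start from a $\varrho$-regular state. If $T=\infty$ and the iterates converge to a point of $B\cap Z$, then they visit $B\cap\{t\le f\le2t\}$ for every sufficiently small $t$.

Letting $t\downarrow0$ in Propositions 7(iii) and 4(ii), we see that this event has conditional probability at most $C\varrho^c$. Letting $k_0\to\infty$ and $\varrho\downarrow0$ as before gives $\mathrm P(\mathcal S,\ x^\infty\in B)=0$. Countably many such balls cover $\{p\in Z:\lambda(p)>a+1\}$, which proves (i).

(ii) Choose $R>0$ with $B(p,3R)\subset V\cap\Omega$. Let $M'$ be given by Lemma 9 for $M=1$, and take $\varrho$ small depending on $R$ and $M'$. Choose a ball $B\subset B(p,R)$, centered at $p$, such that $f<\varrho/4$ on its closure.

By Proposition 4(iii), there is $y\in\frac12B\setminus Z$ with $h(y)\le\varrho$. Since $p\notin B_y$, we have $B_y\subset B$. Harnack's inequality gives $h\le C\varrho$ on $\frac12B_y$.

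By Lemma 9 followed by Lemma 5(iii), the iteration reaches a $\varrho$-regular state with $x\in\frac12B_y$, without leaving $\Omega$, with positive probability.

From this state, apply Proposition 7(iii) to the ball $\Omega$ with $t=\varrho$. The time $\Theta$ is zero unless $X$ reaches $\partial B$. Therefore
$$
\mathrm P(T<\infty,\ x^{(T)}\in\Omega)\le Ch(x)+C\varrho^c\le C\varrho^c .
$$
Together with Proposition 7(ii), this shows that, with probability at least $\frac12$, we have $T=\infty$ and the iterates remain in $B(p,2R)$. By (i), they then converge to a point of $V$.

(iii) The runs are independent and identically distributed. By (ii), each has a positive probability of never leaving $\Omega$. Almost surely some run never leaves, and (i) applies to it. The last assertion follows from $\lambda(p)\le n/2$. ∎

## 4 Applications

### 4.1 Benchmark functions

The Three-Hump Camel function used by Xia and Massei (2023) can be written as
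$$
f(x)=\big(x_2+\tfrac12x_1\big)^2+x_1^2\big(1.75-1.05x_1^2+\tfrac16x_1^4\big).
$$
Its only zero is the origin, and it has two spurious local minima. Under Assumption 1, AdamL with $a\ge1$ and the restarts of Theorem 1(iii) converges almost surely to the origin, from every starting point in a ball $\Omega$ containing the origin. The restarts return to the same point, so they only serve to keep the iterates bounded.

Both thresholds in Theorem 1 are sharp. Take $f(x)=|x|^{2j}$ with $n\ge3$, so that $\lambda(0)=n/(2j)$. Then $|X|$ is a Bessel process of dimension $n-2ja$, which reaches zero exactly when $a>\lambda(0)-1/j$.

The proof of Theorem 1 uses the learning coefficient in only two ways: to make $\mathrm E_x\min(1,\Theta/t)$ tend to zero, and to make $h$ small. The first holds when the Bessel process avoids zero, and the second holds when it reaches zero. Thus AdamL converges with positive probability if and only if
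$$
a>\lambda(0)-1/j .
$$
The case $j=1$ shows that $a+1$ cannot be lowered in (i). Letting $j\to\infty$ shows that $a$ cannot be raised by any fixed amount in (ii).

### 4.2 Neural networks

Let the inputs $u_1,\dots,u_N$ be i.i.d., with a bounded density supported in a compact set $\mathcal U\subset\mathbb R^d$. Let $r(x,u)$ be the difference between the model with parameters $x$ and a noiseless target. Assume that $r$ is real analytic on a neighborhood of $\mathbb R^n\times\mathcal U$, and put
$$
f(x)=\frac1N\sum_{i=1}^Nr(x,u_i)^2 .
$$

The next proof uses the principle that overfitting solutions occupy little volume. Buzaglo et al. (2024) applied this principle to randomly sampled interpolating networks.

**Corollary 10.** *For almost every sample such that $f$ satisfies Assumption 1, the following holds for AdamL with $a>0$. Almost every bounded trajectory converges to a point $x^\infty$ for which $r(x^\infty,\cdot)$ has a zero of order at least $N/(2a+2)$ in $\mathcal U$. In particular:*

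*(i) If every $r(x,\cdot)$ is a polynomial of degree at most $j$, and $N>2j(a+1)$, then $r(x^\infty,\cdot)\equiv0$.*

*(ii) Suppose that $\mathcal U$ lies in the unit ball, and that $r(x^\infty,\cdot)$ extends holomorphically to the complex ball of radius $4$ with modulus at most $K$. Then*
$$
\sup_{\mathcal U}|r(x^\infty,\cdot)|\le K\,(2/3)^{N/(2a+2)}.
$$

*Proof.* For $j\ge1$, let $O_j$ be the set of $x$ such that $r(x,\cdot)$ has no zero of order greater than $j$ in $\mathcal U$. At each point of $O_j\times\mathcal U$, some directional derivative in $u$ of order at most $j$ is nonzero. It stays bounded away from zero nearby, so $O_j$ is open.

We use the sublevel estimate of van der Corput type (Carbery et al., 1999). If $|\phi^{(l)}|\ge1$ on an interval, with $l\ge1$, then $\{|\phi|\le t\}$ has measure at most $C_lt^{1/l}$. Applying it along parallel lines and using compactness, we get
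$$
\mathrm P(|r(x,u_1)|\le t)\le Ct^{1/j},
$$
locally uniformly in $x\in O_j$.

By independence, $\mathrm P(f(x)\le t^2)\le Ct^{N/j}$. Hence $\mathrm Ef(x)^{-s}$ is locally bounded on $O_j$ for $s<N/(2j)$. By Tonelli's theorem, almost surely every $p\in Z\cap O_j$ satisfies $\lambda(p)\ge N/(2j)$.

Theorem 1 now gives $x^\infty\notin O_j$ for all $1\le j<N/(2a+2)$. Since also $r(x^\infty,u_1)=0$, the first claim follows.

A nonzero polynomial has no zero of order above its degree, which gives (i). The Schwarz lemma on the ball of radius $3$ around the zero gives (ii). ∎

The conditions on $N$ do not involve the number of parameters. For example, consider a two-layer network with $H$ hidden units, an output bias, and a polynomial activation of degree $j\ge1$. It has $n=H(d+1)+1$ parameters. Let the target be such a network with $H_0\le H$ units.

For $N\ge2$, the set $Z$ almost surely has dimension at most $n-2$. Indeed, it lies in the graph $\{r(x,u_1)=0\}$ over the parameters other than the bias, and $r(x,u_2)$ does not vanish identically on this graph.

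Copying the target and setting the other output weights to zero gives an affine subspace of $Z$ of codimension $H_0d+H+1$. Choose $\eta$ so that $2a$ equals this codimension, and let $\Omega$ meet the subspace. Then AdamL with restarts almost surely recovers the target exactly, provided that
$$
N>j\,(H_0d+H+3).
$$
This can be far smaller than $n$.

## 5 Conclusion

Under Assumption 1, with $\varphi=2$, $\beta_1^2<\beta_2$ and $a>0$, bounded trajectories of AdamL converge to global minimizers without a learning rate schedule. The hyperparameters determine, through the single number $a$ and up to a sharp window of length one, the largest learning coefficient that the limit can have. For analytic models with noiseless labels, this restriction yields a generalization guarantee.

The analysis needs exact loss values, a known optimal value, and a persistent noise component with i.i.d. symmetric coordinates. Symmetry removes the third-order term in Proposition 6, and identically distributed coordinates make the auxiliary diffusion reversible. We have not treated other exponents $\varphi$, anisotropic persistent noise, or mini-batch estimates of the loss.
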